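# Ramp sigmoids can be exponentially more efficient than half-spaces for approximating convex bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

A ball in $\mathbb R^d$ can be approximated by a level set of a linear combination of polynomially many indicators of half-spaces, or of a comparable number of ramp sigmoids. We show that the two activation functions are far from comparable for some other convex bodies. For every large $d$ we give an explicit convex body $K$, close to a ball, and an accuracy $\epsilon$ equal to a fixed negative power of $d$, with the following property. A single-hidden-layer net with polynomially many ramp sigmoids has a level set $\mathcal N$ with $(1-\epsilon)K\subset\mathcal N\subset K$, while a single-hidden-layer net of unit steps needs at least $\exp(d^{1/4})$ nodes to achieve these inclusions. No restriction is placed on the weights. For every fixed $k$, with a body and a power of $d$ depending on $k$, the same gap separates the activation $t_+^{k+1}$ from all piecewise polynomial activations of degree $k$, each breakpoint being counted as a node.

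## 1. Introduction

We study the approximation of a convex body $K\subset\mathbb R^d$, with the origin in its interior, by the level set of a single-hidden-layer neural net $g$. We say that $g$ *$\epsilon$-approximates* $K$ if

$$(1-\epsilon)K\subset\{z\in\mathbb R^d: g(z)\ge0\}\subset K. \tag{1}$$

The nets have the form

$$g(z)=c_0+\sum_{i=1}^T c_i\,\phi(a_i\cdot z+b_i), \tag{2}$$

with arbitrary real parameters. The activation functions of main interest are the unit step and the ramp sigmoid $\phi_v(t)=\min\{1,\max\{0,vt\}\}$, $v>0$. With unit steps, the level set is a weighted vote of half-spaces, also called a zigzag set.

Cheang and Barron [7] approximated the ball with $O(d^2/\epsilon^2)$ half-spaces, and Artstein-Avidan, Friedland and Milman [1] reduced the number to $O(d\log(1/\epsilon)/\epsilon^2)$. Cheang [6] obtained the order $d^2/\epsilon^2$ with ramp sigmoids. A step is a limit of ramps and a ramp is an average of steps, so one may expect the two node counts to be polynomially related for every convex body.

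We show that they are not. For all large $d$ there is a convex body that is approximated, at an inverse polynomial accuracy, by polynomially many ramps but not by fewer than $\exp(d^{1/4})$ half-spaces. This is the case $k=0$ of a hierarchy. Call

$$g=P_0+\sum_{i=1}^T P_i\,1_{H_i} \tag{3}$$

a *net of degree $k$ with $T$ nodes* if the $H_i$ are half-spaces and the $P_i$ are polynomials on $\mathbb R^d$ of degree at most $k$. Equality in (3) is only required almost everywhere. If $\phi$ is piecewise polynomial of degree $k$ with $q$ breakpoints, then (2) is such a net with at most $qT$ nodes. For each fixed $k$, Theorem 6.1 separates the activation $t_+^{k+1}=\max\{0,t\}^{k+1}$ from all nets of degree $k$.

The mechanism for $k=0$ is as follows. The body is an ellipsoid whose boundary is moved slightly in or out over thin slabs, with a priority rule where slabs cross. Four ramps can cancel outside a slab while their integral across it is a quadratic function of the other variables. A ramp net can therefore place a copy of the equation of the ellipsoid in each slab, with as large a weight as the priority rule requires. For half-spaces the corresponding integral is affine, and an affine function cannot have the signs of an ellipsoid. We deduce that a small vote of half-spaces cannot make use of very unequal weights, whereas the priority rule demands them.

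Maass, Schnitger and Sontag [11] proved that sigmoid and threshold circuits of equal depth are polynomially equivalent on Boolean inputs when the weights and the inverse of the output gap are polynomially bounded. DasGupta and Schnitger [8] compared activation functions when the depth may grow. Li et al. [10] separate logistic from threshold gates on Boolean inputs when both have small weights and no output gap is required. The closest result is that of Pan and Srikumar [12], who show that reproducing *exactly* the level set of $T$ rectifiers can take $2^T-1$ half-spaces. Their proof counts facets, which gives no information about (1), since a zigzag set need not follow the facets. The lower bounds with unrestricted weights in [9,13] concern the real-valued output of a net. They do not extend to level sets, as the example of the ball shows.

Section 2 constructs the body and Section 3 approximates it. Sections 4 and 5 provide the two tools for the lower bound. The main theorem is in Section 6, and Section 7 contains further remarks. Two standard lemmas are stated in the Appendix.

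## 2. A perturbation of the ball

Fix $k\ge0$. Positive constants $C,c$ depend only on $k$ and may change from line to line. Let $A=A(k)$ be a sufficiently large constant, and let $d$ be sufficiently large in terms of $k$ and $A$. Set

$$w=d^{-A},\qquad \theta=w^3,\qquad \epsilon=w^6,$$

$$L=\lfloor (d/101)^{1/3}\rfloor,\quad m=50L^2,\quad n=Lm,\quad p=d-n-1\ge d/2,\quad R=\sqrt{p/6}.$$

Write $z=(x,u,y)\in\mathbb R^n\times\mathbb R\times\mathbb R^p$. Divide the coordinates of $x$ into $L$ *levels* of $m$ coordinates each. Let $l(j)\in\{1,\dots,L\}$ be the level of $x_j$, and put $\omega_j=d^{2l(j)}$. Define

$$\beta(t)=\sum_{e=\pm1/2}\Big(1-\frac{(t-e)^2}{w^2}\Big)_+^{d},$$

$$D(x)=1+\sum_{j}\omega_j\beta(x_j),\qquad E(x)=1+\sum_j(-1)^{l(j)}\omega_j\beta(x_j),$$

$$s(z)=R^2-|y|^2-\frac{|x|^2}{d}-u^2+\Big(\frac ud\Big)^{k+2},\qquad \Phi=s+\theta\,\frac ED .$$

With $\mathcal S=[-d,d]^d$, the body is

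$$K=\{z\in\mathcal S:\Phi(z)\ge0\}. \tag{4}$$

Call $x_j$ *idle* if its distance from $\{\pm\frac12\}$ exceeds $w$, and *active* if that distance is at most $w/d$.

**Lemma 2.1.** *The function $\Phi$ is concave on $\mathcal S$ and $d$-Lipschitz on $[-2,2]^d$. The set $K$ is a convex body in $\frac12\mathcal S$, lying between the two ellipsoids $\{|y|^2+|x|^2/d+u^2\le R^2\pm2\}$. If all $x_j$ are idle, then $E/D=1$. If each $x_j$ is idle or active, and $l$ is the highest level with an active coordinate, then $(-1)^lE/D\ge\frac12$.*

**Proof.** For $0\le r\le1$ and $i=1,2$ we have $r^{d-i}\le2^i(r^d+2^{-d})$. Hence

$$|\beta^{(i)}|\le C(d/w)^i(\beta+2^{-d}),\qquad i=1,2. \tag{5}$$

Since $\sum_j\omega_j2^{-d}\le1$, the $i$th derivatives of $D$ and $E$ have norm at most $C(d/w)^iD$. As $|E|\le D$, those of $E/D$ have norm at most $C(d/w)^i$. Thus the Hessian of $\theta E/D$ has norm at most $Cd^2w<1/d$. The Hessian of $s$ is at most $-2/d$ times the identity on $\mathcal S$, so $\Phi$ is concave. The same estimates give $|\nabla\Phi|\le C\sqrt d$ on $[-2,2]^d$. The inclusions follow from $|u/d|^{k+2}+\theta\le2$ on $\mathcal S$.

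An idle coordinate has $\beta(x_j)=0$ and an active one has $\frac12\le\beta(x_j)\le1$. In the last case of the lemma, level $l$ contributes at least $d^{2l}/2$ to $D$, and all other terms together contribute at most $d^{2l-1}$. $\square$

## 3. Approximation with ramp sigmoids and truncated powers

The weights $\omega_j$ are very large, so the error in approximating a multiple of $\beta(x_j)$ must be small relative to $\beta(x_j)$ itself.

**Lemma 3.1.** *Let $\gamma\ge0$ be a $C^1$ function supported in $[-2d,2d]$, with $|\gamma'|\le w^{-2}(\gamma+a)$ for some $a>0$. Let $q$ be a monomial in $z$ of degree at most $k+2$. Then there is a linear combination $f$ of at most $Cd\epsilon^{-6}$ nodes with activation $t_+^{k+1}$ such that*

$$|f(z)-\gamma(x_j)q(z)|\le\epsilon^2(\gamma(x_j)+a),\qquad z\in\mathcal S .$$

**Proof.** Write $q=\ell_0\cdots\ell_{k+1}$, where each $\ell_i$ is a coordinate or the constant $1$. Put $h=\epsilon^3$ and

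$$G(t,z)=\frac1{(k+1)!\,(2h)^{k+2}}\sum_{\sigma\in\{\pm1\}^{k+2}}\sigma_0\cdots\sigma_{k+1}\Big(t+h\sum_i\sigma_i\ell_i(z)\Big)_+^{k+1}.$$

If $q(z)=0$, then $G(t,z)=0$. Otherwise the classical formula for box splines gives

$$G(t,z)=q(z)\,\varphi_z(t),$$

where $\varphi_z$ is the density of $h\sum_i\ell_i(z)U_i$ for independent $U_i$ uniform on $[-1,1]$. Indeed, the $i$th central difference is $2h\ell_i$ times an averaged derivative, and the derivative of order $k+2$ of $t_+^{k+1}/(k+1)!$ is the unit mass at $0$. The density $\varphi_z$ is continuous, vanishes for $|t|>(k+2)dh$, and has total variation at most $1/(h|\ell_0(z)|)$.

With $\delta=\epsilon^6$, define

$$f(z)=\delta\sum_{i\in\mathbb Z}\gamma(i\delta)\,G(x_j-i\delta,z).$$

This is $q(z)$ times a Riemann sum for $(\gamma*\varphi_z)(x_j)$. Within distance $(k+2)dh$ of $x_j$, the function $\gamma+a$ changes by a factor of at most $2$. The convolution therefore differs from $\gamma(x_j)$ by at most $Cdhw^{-2}(\gamma(x_j)+a)$. The error of the Riemann sum is at most $\delta$ times the variation of the integrand, hence at most

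$$C\delta\Big(\frac1{h|\ell_0|}+w^{-2}\Big)(\gamma(x_j)+a).$$

Since $|q|\le d^{k+1}|\ell_0|\le d^{k+2}$, the total error is at most $Cd^{k+3}w^{-2}\epsilon^3(\gamma(x_j)+a)$, which is within the stated bound. $\square$

**Lemma 3.2.** *The body $K$ is $\epsilon$-approximated by a net (2) with activation $t_+^{k+1}$ and at most $\epsilon^{-7}$ nodes. If $k=0$, ramp sigmoids can be used instead.*

**Proof.** We have

$$D(\Phi-\epsilon)=(s-\epsilon+\theta)+\sum_j\omega_j\beta(x_j)\big(s-\epsilon+(-1)^{l(j)}\theta\big).$$

Each polynomial in parentheses on the right has degree $k+2$ and at most $d+2$ monomials, and its coefficients have absolute sum at most $2d$. Apply Lemma 3.1 to every monomial. In the sum over $j$ use $\gamma=\beta$ and $a=2^{-d}$, as (5) permits. For the first term use a cutoff $\gamma$ equal to $1$ on $[-d,d]$, with $a=1$. This gives a net $f$ with at most $Cd^3\epsilon^{-6}$ nodes and

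$$|f-D(\Phi-\epsilon)|\le2d\epsilon^2(D+2)\le\epsilon D\qquad\text{on }\mathcal S.$$

Thus $f<0$ on $\mathcal S\setminus K$. On $(1-\epsilon)K$, concavity gives $\Phi\ge\epsilon\Phi(0)\ge2\epsilon$, so $f\ge0$ there.

Now subtract a large multiple of $\sum_{i,\pm}(\pm z_i-d/2)_+^{k+1}$. This leaves $f$ unchanged on $K$ and makes it negative outside $\mathcal S$.

When $k=0$, each node of $f$ agrees on $\mathcal S$ with a multiple of a ramp $\phi_v$ with $v$ small. Make this replacement, which gives a bounded function, and then subtract a large multiple of $\sum_{i,\pm}\phi_v(\pm z_i-d/2)$ instead. $\square$

## 4. An $L_1$ bound for groups of nodes

From now on,

$$Q=[-1,1]^d,\qquad \rho=\exp(-2d^{1/4}),$$

and $X\lesssim Y$ means $X\le\rho^{-C}Y$.

Following the Fourier approach of Barron [2], let $\|f\|_{\mathcal F}$ be the infimum of the total variations of complex measures $\mu$ such that $f(z)=\int e^{i\omega\cdot z}\mu(d\omega)$ on $Q$. This norm is submultiplicative and dominates $\sup_Q|f|$. A polynomial $P$ of degree at most $k+1$ satisfies

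$$\|P\|_{\mathcal F}\lesssim\sup_Q|P|. \tag{6}$$

To see this, note that $P$ has at most $(d+1)^{k+1}$ monomials, each of norm at most $C$. Each coefficient is at most $C\sup_Q|P|$, as one sees by setting to zero the variables absent from its monomial.

Shmalo [15] bounds the coefficient of each kink of a piecewise linear net by the Lipschitz constant of the net. An $L_1$ norm cannot bound individual coefficients, since nodes with nearly equal hyperplanes may nearly cancel. We therefore bound groups of nodes.

**Lemma 4.1.** *Let $g$ be a net of degree $k$ with $T\le\exp(d^{1/4})$ nodes, whose hyperplanes $\partial H_i$ are distinct and meet $Q$. After replacing some $H_i$ by their complements and adjusting the polynomials, the following holds. There are a probability density $\kappa$ supported in the ball of radius $\rho$, and a partition of the nodes into groups $\mathcal G$, such that $g_{\mathcal G}=\sum_{i\in\mathcal G}P_i1_{H_i}$ satisfies*

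$$\|g_{\mathcal G}*\kappa\|_{\mathcal F}\lesssim(|g|*\kappa)(z)$$

*whenever $z\in Q$ is within distance $\rho^3$ of a hyperplane of $\mathcal G$.*

**Proof.** Choose a unit vector whose inner product with every unit normal has absolute value at least $\rho$. A random vector fails with probability at most $T\rho\sqrt d<1$. Use orthogonal coordinates $(\zeta,t)\in\mathbb R^{d-1}\times\mathbb R$ with $t$ along this vector. We may then take $H_i=\{t>b_i(\zeta)\}$, with $b_i$ affine and $|\nabla b_i|\le1/\rho$. Let $X=\{|\zeta|\le2\sqrt d\}$ and $\|b\|=\sup_X|b|$, so that $\|b_i\|\lesssim1$.

Let $\kappa$ be the product of the uniform density on $\{|\zeta|\le\rho^3\}$ and the triangular density $\tau$ on $[-\rho/2,\rho/2]$. The groups are the connected components of the graph that joins $i$ to $j$ when $\|b_i-b_j\|\le\rho^3$.

Fix a group $\mathcal G$ and take a minimum spanning tree of it for this distance. Delete a longest edge, and repeat in each part until only singletons remain. This gives a nested family of at most $2T$ clusters. For a cluster $I\ne\mathcal G$, let $I'$ be its parent and let $r_I$ be the length of the edge whose deletion created $I$. Put $r_{\mathcal G}=\rho^3$. Then:

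- $0<r_I\le\rho^3$;
- every node outside $I$ is at distance at least $r_I$ from $I$;
- $I$, and its parent if it has one, have diameter at most $Tr_I$.

Choose $b_I$ among the $b_i$ with $i\in I$, and put $P_I=\sum_{i\in I}P_i$.

Let $z=(\zeta_0,t_0)$ be as in the statement, and let $M=(|g|*\kappa)(z)$. We claim that

$$|P_I(\zeta,t)|\lesssim M/r_I\qquad\text{for }\zeta\in X,\quad|t-b_I(\zeta)|\le Tr_I. \tag{7}$$

Let $\Delta$ be the ball of radius $\rho^3$ about $\zeta_0$. For $\zeta\in\Delta$ and $i\in\mathcal G$ we have $|b_i(\zeta)-t_0|\le3\rho^2$. Apply Lemma A.1 first on $\Delta$ and then on lines through $\zeta_0$. It shows that a polynomial $P$ of degree at most $k+1$ satisfies

$$\sup_X|P|\lesssim\sup_{\Delta'}|P|\qquad\text{if }\Delta'\subset\Delta,\quad|\Delta'|\ge\rho^2|\Delta|. \tag{8}$$

By Markov's inequality and by (8) applied to the differences $b_i-b_j$, there is $\eta\le1$ with $1/\eta\lesssim1$ such that at least half of the points $\zeta\in\Delta$ satisfy

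$$\int_{|t-t_0|\le\rho/4}|g(\zeta,t)|\,dt\le4M,\qquad |b_i(\zeta)-b_j(\zeta)|\ge\eta\|b_i-b_j\|\quad\text{for all }i,j .$$

Fix such a $\zeta$ and order all the breakpoints $b_i(\zeta)$. Split those belonging to $I$ into maximal consecutive runs. On each side of a run there is an interval of length $\eta r_I$ that contains no breakpoint and lies in $\{|t-t_0|\le\rho/4\}$. On each of these two intervals, $g(\zeta,\cdot)$ is a polynomial with $L_1$ norm at most $4M$. By Markov's inequality and Lemma A.1, both polynomials are $\lesssim M/r_I$ in absolute value for $|t-b_I(\zeta)|\le2Tr_I$. Their difference is the sum of the $P_i(\zeta,\cdot)$ over the run. Summing over runs proves (7) for this $\zeta$. Applying (8) to $\zeta\mapsto P_I(\zeta,b_I(\zeta)+a)$, for each $|a|\le Tr_I$, proves (7) on $X$.

Define $b_{\mathcal G'}$ to be the constant $2\sqrt d$. Telescoping from each singleton up to $\mathcal G$ gives, within distance $\rho$ of $Q$,

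$$g_{\mathcal G}=\sum_IP_I\,\big(1_{\{t>b_I\}}-1_{\{t>b_{I'}\}}\big).$$

Put $b_\alpha=(1-\alpha)b_I+\alpha b_{I'}$. The convolution in $t$ of the $I$th term with $\tau$ is

$$\int_0^1\Big[(b_{I'}-b_I)(\zeta)\,P_I(\zeta,b_\alpha(\zeta))\Big]\,\tau(t-b_\alpha(\zeta))\,d\alpha .$$

The bracket is a polynomial of degree at most $k+1$, and its absolute value on $X$ is $\lesssim M$. For $I\ne\mathcal G$ this follows from (7) and $\|b_{I'}-b_I\|\le Tr_I$. For $I=\mathcal G$ it follows from (7), Lemma A.1 and $r_{\mathcal G}=\rho^3$.

The Fourier transform of $\tau$ is nonnegative, so $\tau$ composed with any affine function has $\mathcal F$-norm at most $\tau(0)=2/\rho$. By (6), the integrand has $\mathcal F$-norm $\lesssim M$, and so do its translates by at most $\rho^3$ in $\zeta$. Averaging over these translates and summing over $I$ completes the proof. $\square$

## 5. A test function

Let $\xi,\xi'$ be independent and uniform on $Q$. For a bounded function $f$ on $Q$, put

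$$\|f\|_{\rm op}=\sup\Big|\mathbb E\Big[a(\xi)\,b(\xi')\,f\Big(\frac{\xi+\xi'}2\Big)\Big]\Big|,$$

the supremum being over complex $a,b$ with $\mathbb E|a|^2,\mathbb E|b|^2\le1$. This is the norm of an integral operator. It is multiplicative over functions of disjoint sets of coordinates, and it does not decrease when $f$ is replaced by $|f|$. If $f$ has period $1$ in each coordinate, then $\|f\|_{\rm op}$ is the largest modulus of a Fourier coefficient of $f$, because $\xi/2$ is uniform on a period cell.

We shall construct a function of very small norm whose signs agree with those of $\Phi$. The first step deals with the priority rule, which is Beigel's ODD-MAX-BIT function [3]. It adapts known tools to periodic densities: Špalek's dual polynomial [16], dual forms of Beigel's argument as in [17], and the passage from degree to operator norm in [5,14].

Let $\pi_0$ and $\pi_1$ be the $1$-periodic probability densities that are uniform on $\{\operatorname{dist}(t,\frac12+\mathbb Z)>w\}$ and $\{\operatorname{dist}(t,\frac12+\mathbb Z)\le w/d\}$ respectively. On $[-1,1]$ they are carried by the idle and the active values. Put $\Pi(x)=\prod_j\pi_0(x_j)$.

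**Lemma 5.1.** *There is a bounded $1$-periodic function $\Psi(x)$, with $L_1$ norm at most $4$ over a period cell and $\|\Psi\|_{\rm op}\le7\cdot2^{-L}$, that has the following properties on $[-1,1]^n$. It equals $\Pi$ where all coordinates are idle, and $\operatorname{sign}(\Psi)\,E/D\ge\frac12$ wherever $\Psi\ne0$.*

**Proof.** On the $m$ coordinates of one level, let $f_t$ be the average of $\prod_j\pi_{\sigma_j}(x_j)$ over all $\sigma\in\{0,1\}^m$ with exactly $t$ ones. The probability that $i$ given entries of $\sigma$ are all $1$ is a polynomial in $t$ of degree $i$, and it is at most $(t/m)^i$. The Fourier coefficients of $\pi_0$ at nonzero frequencies have modulus at most $3w$. Hence, at a frequency with $q$ nonzero entries, the coefficient of $f_t$ is a polynomial in $t$ of degree at most $q$. For $t\le m/4$ its modulus is at most $(3w+t/m)^q\le2^{-q}$.

Take $t_i=1+10i^2\le m/4$ for $0\le i\le L$. Let $c_i=\prod_{j\ne i}t_j/(t_j-t_i)$ be the Lagrange coefficients for evaluation at $0$. Then $\sum_ic_i=1$ and $c_0>0$. For $i\ge1$,

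$$|c_i|\le\frac1{10i^2}\cdot\frac{2(L!)^2}{(L-i)!\,(L+i)!}\prod_{j\ge1}\Big(1+\frac1{10j^2}\Big)\le\frac1{4i^2}.$$

Write $\sum_ic_if_{t_i}=f^+-f^-$ by separating the positive and negative $c_i$. The masses of $f^+$ and $f^-$ are at most $\frac32$ and $\frac12$. The coefficients of $f_0-f^++f^-$ vanish when $q\le L$, and have modulus at most $3\cdot2^{-L}$ otherwise.

With one tensor factor for each level, define

$$\Psi=\Pi+\sum_{l=1}^L(-1)^l\,(f^-)^{\otimes(l-1)}\otimes f^+\otimes f_0^{\otimes(L-l)}.$$

The $L_1$ bound is immediate. Where the $l$th summand is nonzero, every coordinate is idle or active and the highest active level is $l$. Lemma 2.1 therefore gives the sign properties. Finally, the telescoping identity

$$\Psi=\sum_{l=1}^L(-1)^{l-1}(f^-)^{\otimes(l-1)}\otimes(f_0-f^++f^-)\otimes f_0^{\otimes(L-l)}+(-1)^L(f^-)^{\otimes L}$$

bounds every Fourier coefficient by $6\cdot2^{-L}+2^{-L}$. $\square$

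The priority rule affects the sign of $\Phi$ only in a thin shell about $\{s=0\}$. The next lemma carries its effect to most of the cube. Put $\Gamma=d^{0.64}$ and

$$U=\{z\in Q:\text{ all }x_j\text{ are idle and }2\theta\le|s(z)|\le\Gamma\}.$$

**Lemma 5.2.** *There is a bounded function $\psi$ on $Q$ such that $|\psi|\ge1$ on $U$, $\operatorname{sign}(\psi)\,\Phi\ge\theta/4$ wherever $\psi\ne0$, and*

$$\|\psi\|_{\rm op}\le\exp(-d^{0.31}).$$

**Proof.** Let $J=\lceil d^{0.31}\rceil$ and $a=\theta/4$. Let $\chi$ be the indicator of $[-a,a]$, and let $h(t)=\operatorname{sign}(t)1_{\{2\theta\le|t|\le\Gamma\}}$. With $p_i$ the orthonormal Legendre polynomials of $[-a,a]$, put

$$h_1=\chi\sum_{i<J}p_i\int hp_i .$$

Then $h-h_1$ has vanishing moments of all orders below $J$. We have $|p_i|\le\sqrt{J/a}$ on $[-a,a]$, and by Lemma A.1, $|p_i|\le\sqrt{J/a}\,(4\Gamma/a)^J$ on $[-\Gamma,\Gamma]$. Hence

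$$|h_1|\le\Lambda:=(5\Gamma/a)^J,\qquad\log\Lambda=O(d^{0.31}\log d).$$

Define

$$\psi(z)=\Pi(x)\,(h-h_1)(s(z))+\Lambda\,\Psi(x)\,\chi(s(z)).$$

For $|s|>a$ we have $\psi=\Pi\,h(s)$. This has modulus at least $1$ on $U$ and vanishes elsewhere, and $\operatorname{sign}(s)\Phi\ge\theta$ on $U$. For $|s|\le a$, the function $\psi$ equals $\Pi\cdot(\Lambda-h_1(s))\ge0$ if all coordinates are idle, and $\Lambda\Psi$ otherwise. The sign property now follows from Lemma 5.1.

To bound the norm, let $q(\lambda)$ be the norm of the one-variable function $e^{-i\lambda t^2}$. Up to unimodular factors its kernel is $e^{-i\lambda\xi\xi'/2}$. The product of this operator with its adjoint has kernel $\sin(r)/r$, where $r=\lambda(\xi-\xi')/2$. Schur's test gives $q(\lambda)^2\le1-c\min\{\lambda^2,1\}$, and Plancherel's theorem gives $q(\lambda)^2\le\pi/|\lambda|$. Thus $q(\lambda)\le(1+c\lambda^2)^{-1/4}$, and

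$$\int_{|\lambda|\ge\lambda_0}q(\lambda)^p\,d\lambda\le C\exp(-cd\lambda_0^2),\qquad0\le\lambda_0\le1. \tag{9}$$

Let $H$ be bounded, piecewise continuous and compactly supported, and let $f$ be a bounded function of $x$. Fourier inversion and multiplicativity give

$$\|f(x)H(s)\|_{\rm op}\le\int|\widehat H(\lambda)|\;\big\|f(x)e^{-i\lambda|x|^2/d}\big\|_{\rm op}\;q(\lambda)^p\,d\lambda. \tag{10}$$

To justify the inversion, first convolve $H$ with a narrow Gaussian. Then pass to the limit by bounded convergence, since $s((\xi+\xi')/2)$ has no atoms.

First take $f=\Pi$ and $H=h-h_1$. The middle factor in (10) is at most $1$. For $|\lambda|\le\lambda_0=d^{-0.34}$, the vanishing moments give

$$|\widehat H(\lambda)|\le\frac{\lambda_0^J}{J!}\big(2\Gamma^{J+1}+\Lambda a^J\big)\le\Big(\frac{6e\lambda_0\Gamma}J\Big)^J\le e^{-2J}.$$

By (9), the remaining frequencies contribute at most $C\Lambda\exp(-cd^{0.32})$.

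Next take $f=\Psi$ and $H=\chi$. The middle factor is at most $4$ for all $\lambda$. For $|\lambda|\le1$ it is at most $2\|\Psi\|_{\rm op}$. Indeed, up to unimodular factors, the exponential multiplies the kernel by $\exp(-i\lambda\sum_{j\le n}\xi_j\xi_j'/(2d))$. Its power series consists of products of a monomial in $\xi$ and a monomial in $\xi'$, with coefficients of absolute sum at most $e^{1/4}$. Hence

$$\|\Psi(x)\chi(s)\|_{\rm op}\le C(2^{-L}+e^{-cd}).$$

Since $L\ge cd^{1/3}$ and $\log\Lambda=o(d^{0.32})$, these bounds together give $\|\psi\|_{\rm op}\le e^{-J}$. $\square$

## 6. Approximation bounds for convex bodies

**Theorem 6.1.** *For every integer $k\ge0$ there are constants $A_k$ and $C$ such that the following holds for all sufficiently large $d$, with $\epsilon=d^{-A_k}$. There is a convex body $K\subset\mathbb R^d$ with $(1-C/d)B\subset K\subset B$, where $B$ is the unit ball, such that:*

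1. *$K$ is $\epsilon$-approximated by a net (2) with activation $t_+^{k+1}$ and at most $d^{7A_k}$ nodes. For $k=0$, the same holds with ramp sigmoids.*
2. *Every net of degree $k$ that $\epsilon$-approximates $K$ has at least $\exp(d^{1/4})$ nodes, whatever its coefficients. For $k=0$, this covers all linear combinations of indicators of half-spaces.*

**Proof.** Take $A_k=6A$. Both numbered assertions are invariant under invertible linear maps, and by Lemma 2.1 a linear image of the body (4) lies between $(1-C/d)B$ and $B$. We may therefore work with (4). Assertion 1 is Lemma 3.2.

Suppose that $g$ has degree $k$, has $T<\exp(d^{1/4})$ nodes, and $\epsilon$-approximates $K$. After merging nodes, its hyperplanes are distinct.

Call $z\in Q$ *decided* if $|\Phi(z)|\ge\theta/4$. If $|z'-z|\le\rho$, then both $\Phi(z')$ and $\Phi(z'/(1-\epsilon))$ differ from $\Phi(z)$ by less than $\theta/4$, by Lemma 2.1. So on the ball of radius $\rho$ about a decided point $z$, we have $g\ge0$ if $\Phi(z)>0$, and $g<0$ if $\Phi(z)<0$.

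Volumes in cubes are normalized to have total mass $1$. Put $W=8d^3w$. A *slab* will mean one of the $2n$ sets $\{|x_j-e|\le W\}$ with $e=\pm\frac12$. Let $Z$ be their union.

*Step 1: removing hyperplanes that cut off little volume.* The idea of deleting unbalanced nodes comes from lower bounds for linear decision lists [18].

Start with $\Omega=Q$. Suppose that some remaining hyperplane has a side on which $\Omega\setminus Z$ has volume less than $\rho$. Discard that hyperplane, and keep only the points of $\Omega$ that lie on its other side at distance at least $2\rho$ from it. Repeat as long as possible.

Each step removes volume at most $\rho(1+\sqrt d)$ outside $Z$. The final set $\Omega$ is therefore a convex polytope of volume $1-o(1)$. Within distance $\rho$ of $\Omega$, every discarded node is a polynomial, and we absorb it into $P_0$. The resulting net, still called $g$, has the signs described above near the decided points of $\Omega$. Each of its hyperplanes has volume at least $\rho$ of $\Omega\setminus Z$ on both sides.

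Apply Lemma 4.1 to this net and put $\tilde g=g*\kappa$. At every decided point of $\Omega$,

$$\operatorname{sign}(\Phi)\,\tilde g=|g|*\kappa. \tag{11}$$

Define a measure on $\Omega$ by

$$\nu(Y)=\mathbb P\{\xi,\xi'\in\Omega,\ (\xi+\xi')/2\in Y\},$$

and put $M=\int_U|\tilde g|\,d\nu$. By Lemma 5.2 and (11), $\tilde g\psi\ge0$ on $\Omega$. Also $|\int e^{i\omega\cdot z}\psi\,d\nu|\le\|\psi\|_{\rm op}$ for every $\omega$. Hence

$$M\le\int\tilde g\,\psi\,d\nu\le\exp(-d^{0.31})\,\|\tilde g\|_{\mathcal F}. \tag{12}$$

We shall prove that $\|\tilde g\|_{\mathcal F}\lesssim M$.

*Step 2: a dichotomy.* Let $V\subset\Omega\times\Omega$ be a convex body of volume at least $\rho^6$. We claim that either all midpoints of pairs in $V$ lie in a single slab, or at least half of $V$ has its midpoint in $U$.

Assume that the first alternative fails. By Lemma A.1 applied to $x_j-e$, the proportion of $V$ whose midpoint has $|x_j-e|\le w$ is less than $d^{-2}$. So all coordinates are idle except on a proportion $1/d$ of $V$.

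The $y$-coordinates of a random midpoint are independent with second moment $\frac16$, and $s$ differs from $R^2-|y|^2$ by at most $2$ on $Q$. Hoeffding's inequality gives

$$\mathbb P\{|s|>\Gamma\}\le2\exp(-d^{0.28})=o(\rho^6).$$

Finally, some two midpoints from $V$ have $|y-y'|\ge1$. Otherwise each $y_i$ would be confined to an interval of length $1$, and $V$ would have volume at most $(3/4)^p<\rho^6$. The second difference of $s$ along the segment between these two points is at most $-\frac12$, so $\sup|s|\ge\frac18$ over the midpoints. By Lemma A.1, the proportion with $|s|<2\theta$ is at most $8d(16\theta)^{1/(k+2)}=o(1)$. This proves the claim.

*Step 3: visible hyperplanes.* Fix a hyperplane of $g$, and consider the density, under $\nu$, of the signed distance to it. This density is at most $\sqrt d$, is supported in an interval of length $2\sqrt d$, and has mass at least $\rho^2$ on each side of $0$. It therefore takes a value of at least $\rho^2/(4\sqrt d)$ on each side of $[-\rho^3,\rho^3]$. By Brunn's theorem it is unimodal, so it is at least that large throughout $[-\rho^3,\rho^3]$.

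Thus the pairs in $\Omega\times\Omega$ whose midpoint is within $\rho^3$ of the hyperplane form a convex body of volume at least $\rho^6$. Step 2 leaves two possibilities.

- Some point of $U\cap\Omega$ within $\rho^3$ of the hyperplane has $|\tilde g|\le2\rho^{-6}M$. We call the hyperplane *visible*.
- The intersection of the hyperplane with $\Omega$ lies in a slab $\{|x_j-e|\le W\}$. We say that it is *hidden* in that slab.

By (11) and Lemma 4.1, every group containing a visible hyperplane satisfies

$$\|g_{\mathcal G}*\kappa\|_{\mathcal F}\lesssim M. \tag{13}$$

A hidden hyperplane misses the convex sets $\Omega\cap\{x_j>e+W\}$ and $\Omega\cap\{x_j<e-W\}$. Both of its sides meet $\Omega\setminus Z$, so these two sets lie on opposite sides of it.

*Step 4: a region inside $\Omega$.* Let $X_0$ be the set of $(x,u)\in[-1,1]^{n+1}$ with $(1-|u|)\prod_j(1-|x_j|)\ge\frac1{10}$. Let

$$Y_0=\{y:\ X_0\times\{y,-y\}\subset\Omega\}.$$

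This set is convex and symmetric. By Markov's inequality and Lemma A.2 applied to the sections of $\Omega$, it has volume $1-o(1)$. By Lemma A.2 it contains $[-1/d,1/d]^p$. By the law of large numbers it contains a point with $|y|^2\ge0.3p=1.8R^2$.

Let $\hat y$ be the unit vector in the direction of that point. By convexity, $Y_0$ contains every point within $1/(10d)$ of the segment $\{r\hat y:|r|\le1.2R\}$. In particular $(0,0,1.2R\hat y)$ is a decided point of $\Omega$ with $\Phi<0$. So $\tilde g<0$ there, and

$$\|\tilde g\|_{\mathcal F}>0. \tag{14}$$

*Step 5: hidden hyperplanes.* Fix a slab $\{|x_j-e|\le W\}$, and let $\mathbf e_j$ be the $j$th basis vector of $\mathbb R^n$. For $|u|\le\frac14$ and $|r|\le1.2R$, put

$$F(u,r)=\int_{e-2W}^{e+2W}\tilde g(t\mathbf e_j,u,r\hat y)\,dt .$$

By Step 4, these segments and their translates by at most $\rho$ lie in $\Omega$.

A hyperplane hidden in another slab has all of these segments on one side. A hyperplane hidden in this slab crosses each of them, always in the same direction, and for each translate the crossing point is an affine function of $(u,r)$. In both cases the node contributes to $F$ a polynomial in $(u,r)$ of degree at most $k+1$. So does $P_0$. Groups containing a visible hyperplane are bounded by (13). Hence there are a polynomial $P$ of degree at most $k+1$ and a number $M'\lesssim M$ with $|F-P|\le M'$.

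Write

$$\tfrac12\big(P(u,r)+P(u,-r)\big)=G(u,r^2)=\sum_{a+2b\le k+1}c_{ab}u^ar^{2b},\qquad\|G\|=\max|c_{ab}|,$$

and put

$$h(u)=R^2-\frac1{4d}-u^2+\Big(\frac ud\Big)^{k+2}.$$

Along the segment with parameters $(u,r)$, the function $\Phi$ differs from $h(u)-r^2$ by at most $3W/d+\theta\le W/2$. By (11), $F\ge0$ when $r^2=h(u)-W$, and $F\le0$ when $r^2=h(u)+W$. Thus

$$G(u,h(u)-W)\ge-M',\qquad G(u,h(u)+W)\le M',$$

and consequently

$$|G(u,h(u))|\le M'+d^{C}W\|G\|,\qquad|u|\le\tfrac14. \tag{15}$$

This is where the degree of the net is decisive. Since $a\le k+1$, the polynomials $u^ah(u)^b$ have pairwise distinct degrees $a+(k+2)b$. Their leading coefficients are at least $d^{-C}$ in modulus, and all their coefficients are at most $d^C$. Solving the resulting triangular system, whose size depends only on $k$, gives

$$\|G\|\le d^C\sup_{|u|\le1/4}|G(u,h(u))|. \tag{16}$$

The exponents $C$ in (15) and (16) do not depend on $A$, while $W=8d^{3-A}$. For $A$ large we conclude that $\|G\|\lesssim M$. In particular $F(0,0)\lesssim M$.

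All points $(t\mathbf e_j,0,0)$ with $|t-e|\le2W$ are decided, with $\Phi>0$. So $F(0,0)$ is the integral of $|g|*\kappa$ along this segment. Every hyperplane hidden in the slab crosses the segment at some $t$ with $|t-e|\le W$. Within $\rho^3$ of the crossing there is a point at which $|g|*\kappa\le F(0,0)/(2\rho^3)\lesssim M$. By Lemma 4.1, (13) holds for the group of that hyperplane. The slab was arbitrary, so (13) holds for all groups.

*Step 6: conclusion.* Apply Step 2 to $V=\Omega\times\Omega$, whose midpoints do not lie in a slab. Together with Markov's inequality, it shows that $|\tilde g((\xi+\xi')/2)|\le8M$ with probability at least $\frac14$. By (13), the polynomial

$$P_0*\kappa=\tilde g-\sum_{\mathcal G}g_{\mathcal G}*\kappa$$

is $\lesssim M$ in modulus at these midpoints. Lemma A.1 on $Q\times Q$ and (6) give $\|P_0*\kappa\|_{\mathcal F}\lesssim M$.

Therefore $\|\tilde g\|_{\mathcal F}\lesssim M<\infty$, and (12) yields

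$$\|\tilde g\|_{\mathcal F}\le\exp\big(Cd^{1/4}-d^{0.31}\big)\,\|\tilde g\|_{\mathcal F}.$$

For large $d$ this contradicts (14). $\square$

## 7. Further remarks

The comparison goes in one direction only. Suppose that a net (2) with activation $t_+^k$ and $T$ nodes $\epsilon$-approximates a convex body $K$, where $\epsilon<\frac13$ and $k=0$ stands for the unit step. Average the net over a short symmetric segment that lies in $\epsilon K$ and is parallel to none of its hyperplanes. Each node becomes a difference of two nodes with activation $t_+^{k+1}$, and for $k=0$ it becomes one ramp. The new level set lies between $(1-2\epsilon)K$ and $(1+\epsilon)K$, so after a dilation the new net $3\epsilon$-approximates $K$. Raising the degree by one thus costs at most a factor $2$ in size and $3$ in accuracy, while by Theorem 6.1 it can save an exponential factor.

Large weights are essential to the separation. A ramp is within $1/q$ of an average of $q$ steps. Suppose that a ramp net is at least $\delta$ on $(1-\epsilon)K$ and at most $-\delta$ outside $K$. It can then be replaced by a vote of $O(T\sum_{i\ge1}|c_i|/\delta)$ half-spaces. For the Gaussian construction of the ball in [6,7], the ratio $\sum_i|c_i|/\delta$ is polynomial, which explains why steps and ramps perform alike there.

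Theorem 6.1 concerns the inclusions (1) at inverse polynomial accuracy. It does not decide whether a separation exists at constant accuracy, or when the error is measured by the volume of the symmetric difference. The exponent $\frac14$ has not been optimized.

## Appendix

The first lemma is the multivariate Remez inequality of Brudnyi and Ganzburg [4].

**Lemma A.1.** *Let $V\subset\mathbb R^N$ be a convex body, let $V'\subset V$ have positive Lebesgue measure, and let $P$ be a polynomial of degree at most $q$. Then*

$$\sup_V|P|\le\Big(\frac{4N|V|}{|V'|}\Big)^q\sup_{V'}|P| .$$

**Lemma A.2.** *A convex subset of $[-1,1]^N$ of normalized volume greater than $\frac{19}{20}$ contains every point $z$ of the cube with $\prod_i(1-|z_i|)\ge\frac1{10}$.*

**Proof.** The box centered at $z$ with half-sides $1-|z_i|$ lies in the cube and has normalized volume at least $\frac1{10}$. If $z$ is not in the set, then the set omits at least one point of every pair symmetric about $z$. It therefore omits at least half of the box. $\square$
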